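\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A Lindeberg--Feller Theorem for the Gaussian Penalty Level of $\ell_1$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The penalty level of an $\ell_1$-regularized regression is often computed as if the errors were Gaussian. Existing justifications of this rule restrict the growth of the dimension. We determine exactly the designs for which it is correct. The Gaussian level is asymptotically equivalent to the ideal level, for all sub-Gaussian errors and all bounded penalty loadings, if and only if the design satisfies a chained Lindeberg condition. Roughly, among $e^m$ competing variables, no $m$ observations may carry a noticeable share of the variance. The same condition is necessary and sufficient for bounded errors. For sub-exponential errors the criterion is that Talagrand's $\gamma_1$ functional of the columns be negligible against their Gaussian width. No assumption is made on the number of variables or on their correlations. The main part of the result is the converse, which produces a failure for every sequence of designs violating the criterion.
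\end{abstract}

\begin{keyword}
penalty level\sep Gaussian approximation\sep Lindeberg--Feller theorem\sep generic chaining\sep generalized linear model
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

An $\ell_1$-penalized regression needs a penalty level. A cheap alternative to cross-validation is to simulate the score with Gaussian errors and take a quantile of its largest coordinate. This uses only the design matrix. It is therefore natural to ask whether the design also tells us when the answer can be trusted. In this paper we give a necessary and sufficient condition.

Let $x_1,\dots,x_n\in\R^p$ be fixed covariates, not all zero, and consider
\begin{equation*}
\widehat\beta\in\arg\min_{\beta\in\R^p}\Big\{\cL(\beta)+\lambda\sum_{j=1}^p\ell_j|\beta_j|\Big\}.
\end{equation*}
Here $\cL$ is a convex loss and the $\ell_j\ge1$ are penalty loadings \citep{BCCH}. We assume that the score at the true parameter is
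\begin{equation}\label{e:score}
\nabla\cL(\beta^*)=-\frac1n\sum_{i=1}^nx_i\epsilon_i,
\end{equation}
with independent errors $\epsilon_i$ of mean zero and variance one. This covers the lasso and the weighted score method for Poisson regression \citep{JXX}. It covers the likelihood score of a canonical generalized linear model once the standard deviations are absorbed into the $x_i$.

Oracle inequalities for $\widehat\beta$ \citep{BRT,BCW} require, for some constant $c>1$, that
\begin{equation}\label{e:goal}
\PP\Big(c\max_j|\partial_j\cL(\beta^*)|/\ell_j\le\lambda\Big)\ge1-\alpha .
\end{equation}
Put $X_j=n^{-1/2}(x_{1j},\dots,x_{nj})'$, and let $q_u(\epsilon)$ be the $u$-quantile of $\max_j|\ip{X_j}{\epsilon}|/\ell_j$. The smallest $\lambda$ satisfying \eqref{e:goal} and its Gaussian approximation are
\begin{equation*}
\lambda^*=cn^{-1/2}q_{1-\alpha}(\epsilon),\qquad\widehat\lambda=cn^{-1/2}q_{1-\alpha}(g),\qquad g\sim N(0,I_n).
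\end{equation*}
We ask when $\lambda^*/\widehat\lambda\to1$. In that case $\widehat\lambda$ eventually satisfies \eqref{e:goal} with any $c'\in(1,c)$ in place of $c$, which is all the oracle inequalities need, and it does not over-penalize.

\citet{Xie} justified $\widehat\lambda$ for $\log p=o(n^{1/7})$, using the central limit theorem of \citet{CCK}, and its Bonferroni version for $\log p=o(n^{1/5})$. \citet{LV} studied a bootstrap version. The underlying central limit theorem is now known with its optimal rate. For bounded summands and unit variances, \citet{CCKK} and \citet{HC} bound the Kolmogorov distance over rectangles by a multiple of $w\log(ep)/\sqrt n$, where $w=\E\max_j|\ip{X_j}{g}|$. These theorems control a stronger distance than we need. Their optimality is shown by specially constructed examples, so they do not decide the question for a given design. For fixed $p$ such a decision is classical: asymptotic normality for all error laws is equivalent to vanishing leverages \citep{Eicker,Huber}. We are not aware of a high-dimensional counterpart.

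We provide one. For $1\le r\le2$ we define a functional $\Gamma_r$ of the design, which measures what a few outlying errors can do at each scale of the set of columns. For errors with tails of order $\exp(-y^r)$ we prove that
\begin{equation*}
\lambda^*/\widehat\lambda\to1\ \text{for all errors, levels and bounded loadings}\iff\Gamma_r/w\to0 .
\end{equation*}
If the condition fails, then for some errors $\widehat\lambda$ is too small by a fixed factor. For lighter tails, including bounded errors, the criterion for $\lambda^*/\widehat\lambda\to1$ is $\Gamma_2/w\to0$.

The closest results we know in probability are the following. \citet{T94} determined the expected suprema of canonical processes up to constant factors. \citet[Chapter 4]{T05} showed that Bernoulli and Gaussian suprema have the same order when $\Gamma_1\le w$. \citet{Sharma} compared such suprema additively in terms of the cardinality of the index set. Estimates up to constant factors cannot detect the failures studied here, which may be a small fraction of $w$.

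Section \ref{sec:main} states the criterion and its two halves. Section \ref{sec:ex} evaluates it in three examples, and Section \ref{sec:concl} concludes. The proofs of the main results are in the appendices.

\subsection{Notations}
We write $|u|$ for the Euclidean norm, $u_I$ for the restriction of $u$ to $I\subset[n]=\{1,\dots,n\}$, and $r^*$ for the exponent conjugate to $r$. For a finite $A\subset\R^n$, $D(A)$ is its Euclidean diameter and $w(A)=\E\max_{t\in A}\ip tg$. The class $\cM(A)$ consists of the functions
\begin{equation*}
f(x)=\max_{t\in A'}\{a_t+\ip tx\},\qquad\emptyset\ne A'\subset A,\quad a_t\in\R .
\end{equation*}
For $K\ge2$, $\cE_r(K)$ is the class of random vectors with independent coordinates of mean zero and variance one such that $\PP(|\epsilon_i|>y)\le2\exp(-(y/K)^r)$. For $r=\infty$ the last condition is $|\epsilon_i|\le K$. The letter $L$ denotes constants depending at most on $r$, and $C$ denotes constants that may also depend on the stated parameters. Both may change from line to line.

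\section{A criterion for the Gaussian penalty level}\label{sec:main}

For $1\le r\le2$ and an integer $m\ge1$, define the norm
\begin{equation*}
\|u\|_{r,m}=m^{1/r}\max_{|I|\le m}\|u_I\|_{r^*}.
\end{equation*}
It is the largest value of $\ip ux$ over vectors $x$ with at most $m$ nonzero entries and $\|x\|_r^r\le m$. For integers $j\ge1$,
\begin{equation}\label{e:norm}
\sqrt j\,\|u\|_{r,m}\le\|u\|_{r,jm}\le j\|u\|_{r,m},\qquad\|u\|_{r,1}=\|u\|_\infty .
\end{equation}
Let $N_0=1$ and $N_k=2^{2^k}$ for $k\ge1$. A sequence $(\cA_k)_{k\ge0}$ of successively finer partitions of a finite set $T$ is \emph{admissible} if $|\cA_k|\le N_k$. Let $A_k(t)$ be the cell of $\cA_k$ containing $t$, and $\Delta_k(A)$ the diameter of $A$ for $\|\cdot\|_{r,2^k}$. Define
\begin{equation*}
\Gamma_r(T)=\inf_{(\cA_k)}\max_{t\in T}\sum_{k\ge0}\Delta_k(A_k(t)).
\end{equation*}
For a design we take
\begin{equation*}
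T=\{\pm X_1,\dots,\pm X_p\},\qquad w=w(T),\qquad\kappa_r=\Gamma_r(T)/w .
\end{equation*}

The functional $\Gamma_1$ is Talagrand's $\gamma_1(T,\|\cdot\|_\infty)$. The functional $\Gamma_2$ is obtained from $\gamma_2(T,|\cdot|)\asymp w$ by counting only the $2^k$ largest coordinates at level $k$. For $p=1$, $\kappa_r$ is a constant multiple of $\|X_1\|_\infty/|X_1|$, so $\kappa_r\to0$ is the classical negligibility condition.

\begin{defn}
Consider a sequence of designs with arbitrary dimensions $p=p_n$. The Gaussian level is \emph{consistent} for $\cE_r$ if $\lambda^*/\widehat\lambda\to1$ for all fixed $\alpha\in(0,1)$, $K$ and $\bar\ell$, all sequences of errors in $\cE_r(K)$, and all sequences of loadings in $[1,\bar\ell]^p$. It is \emph{valid} for $\cE_r$ if $\limsup\lambda^*/\widehat\lambda\le1$ in all these cases.
\end{defn}

\begin{theorem}\label{thm:main}
For every sequence of designs the following hold.
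\begin{enumerate}
\item[(a)] For $1\le r\le2$, consistency for $\cE_r$, validity for $\cE_r$, and $\kappa_r\to0$ are equivalent.
\item[(b)] For $2<r\le\infty$, consistency for $\cE_r$ is equivalent to $\kappa_2\to0$.
\end{enumerate}
\end{theorem}

The classes $\bigcup_K\cE_r(K)$ decrease in $r$. Hence Theorem \ref{thm:main} follows from Corollaries \ref{cor:suff} and \ref{cor:nec} below.

\subsection{Sufficiency based on a nested smooth maximum}

Lindeberg's method is usually applied to a smooth maximum with one temperature \citep{Chatterjee,CCK}, and this is where $\log p$ enters. We place a separate smooth maximum on each cell of an admissible sequence. The resulting function has the form of the nested logit of \citet{McFadden}.

\begin{theorem}\label{thm:suff}
Let $1\le r\le2$, $0<\kappa\le1$ and $W>0$. Let $T=-T$ be finite, with $w(T)\le W$ and $\Gamma_r(T)\le\kappa W$. Put $\rho=\sqrt{\kappa\log(e/\kappa)}$. For all $\epsilon\in\cE_r(K)$, $f\in\cM(T)$ and $y\in\R$,
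\begin{align}
|\E f(\epsilon)-\E f(g)|&\le C\rho W,\label{e:mean}\\
\PP(f(\epsilon)\le y)&\le\PP\big(f(g)\le y+C\sqrt\rho\,W\big)+C\sqrt\rho .\label{e:levy}
\end{align}
Inequality \eqref{e:levy} also holds with $\epsilon$ and $g$ interchanged. The constant $C$ depends only on $K$ and $r$.
\end{theorem}

\begin{corollary}\label{cor:suff}
Let $1\le r\le2$, $\epsilon\in\cE_r(K)$ and $\ell\in[1,\bar\ell]^p$. There is $C=C(r,K,\bar\ell,\alpha)$ such that, whenever $\kappa_r\le1/C$,
\begin{equation*}
\big|\lambda^*/\widehat\lambda-1\big|\le C\{\kappa_r\log(e/\kappa_r)\}^{1/4}.
\end{equation*}
\end{corollary}

Both results are proved in \ref{app:suff}. We do not claim that the rates are optimal.

\subsection{Necessity based on a growth condition}

The converse must find a non-Gaussian effect in an arbitrary design. The quantity $\Gamma_r$ may be spread over many scales and cells, each negligible on its own, and a single error law has to exploit them together. We show that the largest error of the Gaussian approximation over $\cM(A)$, viewed as a function of $A$, satisfies a growth condition in the sense of \citet{T05}. Then the errors from different scales add up.

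Let $\zeta$ have independent coordinates with density proportional to $\exp(-|y|^r)$. Call $\xi$ \emph{$K$-regular} if $\xi\in\cE_r(K)$ and each $\xi_i$ is an odd $K$-Lipschitz function of $\zeta_i$. Let $\upsilon$ be uniform on $[-\sqrt3,\sqrt3]^n$. By monotone transport, $g$ and $\upsilon$ have $L$-regular versions.

\begin{theorem}\label{thm:nec}
Let $1\le r\le2$ and $\varepsilon>0$. There are $c_*>0$ and $K$, and for each $\eta>0$ there is $\eta'>0$, with the following property. Let $T=-T$ be finite with $w=w(T)>0$, $\Gamma_r(T)\ge\varepsilon w$ and $\max_{t\in T}\|t\|_\infty\le\eta'w$. Then there are $A\subset T$ with $D(A)\le\eta w$, a function $f\in\cM(A)$ and $K$-regular vectors $\xi,\bar\xi$ such that
\begin{equation*}
\E f(\xi)\ge\E f(\bar\xi)+c_*w .
\end{equation*}
\begin{enumerate}
\item[(i)] One can take $\bar\xi=g$.
\item[(ii)] If $r=2$, one can alternatively take $\bar\xi=\upsilon$, with $\xi=g$ or $\xi\in\cE_\infty(2)$.
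\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:nec}
If $1\le r\le2$ and $\kappa_r\not\to0$, the Gaussian level is not valid for $\cE_r$. If $\kappa_2\not\to0$, it is not consistent for $\cE_\infty$.
\end{corollary}

The proofs are in \ref{app:nec}.

\begin{remark}
Convergence in Kolmogorov distance over rectangles implies consistency, by the proof of Corollary \ref{cor:suff}. So $\kappa_{\min(r,2)}\to0$ is also necessary for the high-dimensional central limit theorem to hold on a given sequence of designs for all errors in the classes $\cE_r(K)$.
\end{remark}

\begin{remark}
The loadings cannot be dropped. If the $X_j$ form an increasingly fine net of the unit sphere and all $\ell_j=1$, then $\lambda^*/\widehat\lambda\to1$ by the law of large numbers for $|\epsilon|^2$, although $\kappa_2\not\to0$ by \eqref{e:bounds} below. Nor can validity be added to part (b). If the $X_j$ are the standard basis of $\R^n$, then $\lambda^*/\widehat\lambda\to0$ for bounded errors.
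\end{remark}

\section{Examples}\label{sec:ex}

Suppose that $|X_j|=1$ for all $j$, and put $m=\lceil\log 2p\rceil$. Then
\begin{equation}\label{e:bounds}
\frac{w}{L\sqrt n}\le\kappa_2\le\kappa_r\le\frac Lw\max_j\|X_j\|_{r,m}.
\end{equation}
The middle inequality is H\"older's. For the last one, keep $\cA_k=\{T\}$ until $N_k\ge2p$, then pass to singletons, and use \eqref{e:norm}. For the first, take an optimal sequence for $\Gamma_2$. Then $2^{k/2}D(A_k(t))$ is at most $\min(2^{1+k/2},2^{-k/2}\sqrt n\,\Gamma_2)$ if $2^k\le n$, and equals $\Delta_k(A_k(t))$ otherwise. Chaining gives $w\le L(\sqrt n\,\Gamma_2)^{1/2}+L\Gamma_2$, and we also have $w\le\sqrt n$.

\subsection{Example 1: Lasso and square-root lasso with a weakly correlated design}

Suppose that $|X_j|=1$ and $|\ip{X_j}{X_k}|\le\varrho$ for $j\ne k$, with a fixed $\varrho<1$. Sudakov's inequality gives $w\asymp\sqrt m$. By \eqref{e:bounds}, the Gaussian level for the lasso is consistent for sub-Gaussian errors if
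\begin{equation}\label{e:noether}
\max_j\max_{|I|\le m}\frac1n\sum_{i\in I}x_{ij}^2\to0,
\end{equation}
and only if $\log p=o(n)$.

For independent rows with uniformly sub-Gaussian entries and $m\le n$, a union bound shows that the left side of \eqref{e:noether} is $O_P((m/n)\log(en/m))$. Thus $\log p=o(n)$ is the exact range for weakly correlated designs of this kind. They include the Gaussian autoregressive design simulated by \citet{Xie}. The score of the square-root lasso is \eqref{e:score} divided by $|\epsilon|/\sqrt n$. This factor tends to one in probability, so the same conclusions apply.

\subsection{Example 2: Poisson regression with a bounded design}

In the weighted score method, $\epsilon_i=(y_i-\mu_i)/\sqrt{\mu_i}$ with $y_i\sim\mathrm{Poisson}(\mu_i)$. These errors lie in some $\cE_1(K)$ if the $\mu_i$ are bounded away from zero. If $|X_j|=1$ and $|x_{ij}|\le B$, then
\begin{equation*}
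\kappa_1\le\frac{LB\log 2p}{w\sqrt n}.
\end{equation*}
For fixed $B$, the Gaussian level is therefore consistent when $\log p=o(\sqrt n)$, whatever the correlations. For weakly correlated columns $\log p=o(n)$ suffices.

Over the class of bounded errors, the order $\sqrt n$ is already sharp. Let $k=\lceil\sqrt n\rceil$, and take the $2^k$ columns with arbitrary signs in the first $k$ rows and ones elsewhere. Then $w\le3$. At the level $l$ with $k/4<2^l\le k/2$, some cell contains $2^{k/2}$ columns, and two of them differ in at least $k/L$ rows. Hence $\Gamma_2\ge k/(L\sqrt n)$ and $\kappa_2\not\to0$.

\subsection{Example 3: A dictionary with exponentially many columns}

Index the observations by $[N]^d$, with $n=N^d$ and $d\ge2$ fixed. Take all columns $X_h=h/(N\sqrt n)$, where $h$ is integer valued, $|h|\le N$, and $h$ changes by at most one between neighbours. Here $\log p\asymp n$. The functions $h/N$ have sup-norm entropy at most $C\min(y^{-d},n)$ at scale $y$. The entropy integral gives $\Gamma_1\le CN^{d/2-1}$.

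Let $d=2$. The $h$'s include all vertices of the polytope defined by the same inequalities. The lower bound of \citet{AKT} for optimal matchings, in its dual form, therefore gives $\E\max_h\ip{X_h}{\epsilon}\ge\sqrt{\log n}/L-L$ for centered Poisson$(1)$ errors. Indeed, rounding the sample to the grid and Poissonizing it each cost $O(1)$. Lemma \ref{lem:facts}(b) now gives $w\ge\sqrt{\log n}/L$ for large $n$. So $\kappa_1\to0$, and the Gaussian level is consistent for all sub-exponential errors.

Let $d\ge3$. Dudley's bound gives $w\le CN^{d/2-1}$. The counting argument of Example 2, applied to the $2^n$ functions with values in $\{0,1\}$, gives $\Gamma_2\ge N^{d/2-1}/L$. So consistency fails even for bounded errors. The growth of $\log p$ does not distinguish the two cases.

\section{Conclusion}\label{sec:concl}

One ratio computed from the design decides whether the Gaussian penalty level is correct over a tail class of errors. The dimension matters only through that ratio. For sub-Gaussian and sub-exponential errors, a Gaussian level that is never asymptotically too small is automatically asymptotically exact.

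As in \citet{Eicker}, our errors need not be identically distributed, and the converse uses this freedom by mixing two laws. We do not know whether the criterion remains necessary for identically distributed errors, or within a single parametric family.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proofs of Theorem \ref{thm:suff} and Corollary \ref{cor:suff}}\label{app:suff}

We first collect known results. Parts (a)--(c) are the majorizing measure theorem and standard chaining bounds \citep[Chapters 1 and 2]{T05}. Parts (d) and (e) follow from the minoration and the concentration inequality of \citet{T94}. For (f) see \citet[Chapter 4]{Ledoux}, and for (g) see \citet[Section 4.2]{LT}.

\begin{lemma}\label{lem:facts}
Let $T\subset\R^n$ be finite and $1\le r\le2$.
\begin{enumerate}
\item[(a)] Some admissible sequence has $\sum_k2^{k/2}D(A_k(t))\le Lw(T)$ for all $t$.
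\item[(b)] If the $\xi_i$ are independent and centered with $\E\xi_i^2e^{|\xi_i|/b}\le v$, then $\E\max_T\ip t\xi\le L(\sqrt v\,w(T)+b\Gamma_1(T))$.
\item[(c)] If $T_k\subset\R^n$ and $|T_k|\le N_k$, then $\Gamma_1(T)\le L\max_t\sum_k2^k\min_{s\in T_k}\|t-s\|_\infty$.
\item[(d)] $\E\max_T\ip t\zeta\ge L^{-1}(\log|T|)^{1/r}\min_{s\ne t}\|s-t\|_{r^*}$.
\item[(e)] If $\xi$ is $K$-regular, $f\in\cM(T)$ and $y\ge1$, then with probability at least $1-2e^{-y}$,
\[|f(\xi)-\E f(\xi)|\le LK\max_{t\in T}\big(\sqrt y\,|t|+y^{1/r}\|t\|_{r^*}\big).\]
\item[(f)] If $F$ is convex and $D$-Lipschitz on $[0,1]^n$ and $\delta$ has independent coordinates in $[0,1]$, then $\PP(|F(\delta)-\E F(\delta)|>y)\le Le^{-y^2/(LD^2)}$.
\item[(g)] If the $\xi_i$ are independent, integrable and symmetric, and $\phi$ is $1$-Lipschitz, then $\E\max_T\sum_i\xi_i\phi(t_i)\le\E\max_T\ip t\xi$.
\end{enumerate}
\end{lemma}

Take the common refinement of the sequence in (a) and an optimal sequence for $\Gamma_r$, and delay it by one level. By \eqref{e:norm}, this gives an admissible sequence with
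\begin{equation}\label{e:joint}
\sum_k\Delta_k(A_k(t))\le L\Gamma_r(T),\qquad\sum_k2^{k/2}D(A_k(t))\le Lw(T)\qquad(t\in T).
\end{equation}
We may assume that it ends in singletons.

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Normalize $W=1$. Since $T=-T$, we have $\|t\|_\infty\le\kappa$ and $|t|\le2$ on $T$. In Steps 1--3, $r=1$.

\emph{Step 1: smoothing.} Restrict the partitions in \eqref{e:joint} to the set over which $f$ is a maximum. Put $\vartheta=\sqrt{\kappa/\log(e/\kappa)}$. For a singleton cell let $F_{\{t\}}(x)=a_t+\ip tx$. For any other $A\in\cA_k$ let
\begin{equation*}
\frac1{\beta_A}=\frac{2^{-k}\Delta_k(A)}{\vartheta}+\vartheta2^{-k/2}D(A),\qquad
F_A=\frac1{\beta_A}\log\sum_{B\in\cA_{k+1},\,B\subset A}e^{\beta_AF_B}.
\end{equation*}
Let $F$ be the function at the root. Each step exceeds the maximum of the $F_B$ by at most $\beta_A^{-1}\log N_{k+1}$. Hence
\begin{equation}\label{e:smooth}
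0\le F-f\le L(\kappa/\vartheta+\vartheta)\le L\rho .
\end{equation}

\emph{Step 2: derivatives.} For fixed $x$, generate a random path $A_0\supset A_1\supset\cdots$ by moving from $A$ to $B$ with probability $e^{\beta_A(F_B-F_A)}$, until a singleton is reached. Write $\mathsf E$ for the expectation over this path. Put $\beta_k=\beta_{A_k}$ and $u_k=\nabla F_{A_{k+1}}-\nabla F_{A_k}$. Since $\nabla F_A$ lies in the convex hull of $A$,
\begin{equation*}
\beta_k\|u_k\|_\infty\le\vartheta,\qquad\beta_k|u_k|\le2^{k/2}/\vartheta,\qquad|u_k|\le D(A_k).
\end{equation*}
Differentiating the recursion and using induction from the leaves, we get
\begin{equation*}
\partial_i^2F=\mathsf E\sum_k\beta_ku_{k,i}^2,\qquad
\partial_i^3F=\mathsf E\sum_k\beta_ku_{k,i}^2\Big(\beta_ku_{k,i}+3\sum_{l<k}\beta_lu_{l,i}\Big).
\end{equation*}
Let $h=\lceil4\log_2(e/\kappa)\rceil$. The terms with $k-h<l\le k$ contribute at most $3h\vartheta\,\partial_i^2F$. For $l\le k-h$ we use
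\begin{equation*}
\sum_i\beta_ku_{k,i}^2\beta_l|u_{l,i}|\le\vartheta\,|u_k|\,\beta_l|u_l|\le2^{l/2}D(A_k).
\end{equation*}
By \eqref{e:joint}, these terms sum to at most $L2^{-h/2}$. So, for all $x$ and all $\delta\in\{0,1\}^n$,
\begin{equation}\label{e:third}
\sum_i\delta_i|\partial_i^3F|\le L\rho\sum_i\delta_i\partial_i^2F+L\kappa^2 .
\end{equation}

\emph{Step 3: interpolation.} Here $\zeta_i$ has the Laplace density $e^{-|y|}/2$. We compare $\epsilon$ with the vector $\epsilon^\circ_i=Kb_i\zeta_i$, where the $b_i$ are independent Bernoulli$(1/(2K^2))$. Both $\epsilon^\circ$ and $g$ belong to $\cE_1(K)$. Every member of this class has $\frac12\E(|\epsilon_i|-y)_+^2\le2K^2e^{-y/K}$ for $y\ge0$. Taylor's formula at zero gives, for $\phi$ with bounded third derivative,
\begin{equation*}
|\E\phi(\epsilon_i)-\E\phi(\epsilon_i^\circ)|\le8K^3\,\E|\phi'''(K\zeta_i)| .
\end{equation*}
We replace the coordinates at random, in the spirit of \citet{DZ}. Let $x^s_i=\chi_i\epsilon_i^\circ+(1-\chi_i)\epsilon_i$, with independent Bernoulli$(s)$ variables $\chi_i$, and let $\delta_i=\chi_ib_i$. Since $x_i^s=K\zeta_i$ when $\delta_i=1$, any $G$ with bounded third derivatives satisfies
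\begin{equation}\label{e:path}
\Big|\frac d{ds}\E G(x^s)\Big|\le\frac Cs\,\E\sum_i\delta_i|\partial_i^3G(x^s)| .
\end{equation}
Integration by parts in $\zeta_i$ and Lemma \ref{lem:facts}(b) give, for $s\ge\kappa^2$,
\begin{equation*}
\E\sum_i\delta_i\partial_i^2F(x^s)=\frac1K\E\sum_i\delta_i\,\mathrm{sign}(\zeta_i)\,\partial_iF(x^s)\le L(\sqrt s+\kappa)\le L\sqrt s .
\end{equation*}
At $s=\kappa^2$ the same lemma gives $\E|F(x^s)-F(\epsilon)|\le\E\max_T\ip t{x^s-\epsilon}\le C\kappa$. Take $G=F$, use \eqref{e:third}, and integrate \eqref{e:path} over $[\kappa^2,1]$. We obtain $|\E F(\epsilon)-\E F(\epsilon^\circ)|\le C\rho$. This also holds for $g$, and \eqref{e:mean} follows from \eqref{e:smooth}.

Next let $\tau=\sqrt\rho$, and let $G=\phi\circ F$, where $\phi$ is a smooth step function with $|\phi^{(j)}|\le L\tau^{-j}$ for $j\le3$. Since $\|\nabla F\|_\infty\le\kappa$ and $|\nabla F|\le2$,
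\begin{equation*}
\sum_i\delta_i|\partial_i^3G|\le L\Big(\frac\rho\tau+\frac\kappa{\tau^2}\Big)\sum_i\delta_i\partial_i^2F+\frac{L\kappa}{\tau^3}.
\end{equation*}
The same integration gives $|\E G(\epsilon)-\E G(g)|\le C\tau$. Together with \eqref{e:smooth}, this proves \eqref{e:levy} in both directions.

\emph{Step 4: general $r$.} Take the sequence in \eqref{e:joint}. Let $\pi_0(t)=0$, and for $k\ge1$ let $\pi_k(t)$ be a fixed point of the cell $A_k(t)$. Split $v_k=\pi_{k+1}(t)-\pi_k(t)$ as $v_k'+v_k''$, where $v_k''$ keeps the $2^k$ coordinates of largest absolute value. Put $t'=\sum_kv_k'$ and $t''=\sum_kv_k''$.

We have $2^k\|v_k'\|_\infty\le\Delta_k(A_k(t))$. Lemma \ref{lem:facts}(c), applied to the partial sums and their negatives with a delay of one level, shows that $T'=\{\pm t'\}$ has $\Gamma_1(T')\le L\kappa$.

By H\"older's inequality, $|\ip{t''}\epsilon|\le L\kappa V$. Here $V$ is the supremum of $2^{-k/r}\|\epsilon_I\|_r$ over $k$ and over the at most $N_{k+1}$ supports $I$ of $v_k''$. Since $\E\exp(|\epsilon_i|^r/(2K^r))\le3$,
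\begin{equation*}
\PP(V^r>2K^ry)\le\sum_k(12e^{-y})^{2^k}.
\end{equation*}
Thus $\E\max_t|\ip{t''}\epsilon|\le C\kappa$. The same holds for $g\in\cE_r(2)$, so $w(T')\le L$. Apply the case $r=1$ to $T'$ and $\max_t\{a_t+\ip{t'}x\}$. Restoring $t''$ costs $C\kappa$ in \eqref{e:mean}. By Markov's inequality it costs $C\sqrt\kappa$ in \eqref{e:levy}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:suff}]
Apply \eqref{e:levy} with $W=w$ to the functions $\max_j\{|\ip{X_j}x|-y\ell_j\}$. With $u=1-\alpha$ and $\tau=C\sqrt\rho$, we get
\begin{equation*}
q_{u-\tau}(g)-\tau w\le q_u(\epsilon)\le q_{u+\tau}(g)+\tau w .
\end{equation*}
Let $\sigma=\max_j|X_j|/\ell_j$ and let $\Phi$ be the normal distribution function. Gaussian isoperimetry gives $q_{u'}(g)-q_u(g)\le\sigma(\Phi^{-1}(u')-\Phi^{-1}(u))$ whenever $u'>u$. Hence $|q_{u\pm\tau}(g)-q_u(g)|\le C\tau\sigma$. Integrating in $u'$ gives $w/\bar\ell\le q_u(g)+C\sigma$. A single coordinate shows that $\sigma\le Cq_u(g)$. So $|q_u(\epsilon)-q_u(g)|\le C\tau q_u(g)$.
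\end{proof}

\section{Proofs of Theorem \ref{thm:nec} and Corollary \ref{cor:nec}}\label{app:nec}

We treat (i) and (ii) together. Let $P$ be the law of $g_1$ in case (i) and of $\upsilon_1$ in case (ii). Fix a nonzero, even, smooth function $\Omega\ge0$, supported in $[-1,1]$, with $|\Omega^{(4)}|\le1/10$. Then
\begin{equation*}
P'(dz)=P(dz)+\Omega^{(4)}(z)\,dz
\end{equation*}
is a symmetric law with variance one. It is an odd Lipschitz image of $P$, because the two densities agree outside $[-1,1]$ and are bounded above and below on it. Write $\mathrm s_R(y)=\mathrm{sign}(y)(|y|-R)_+$, applied coordinatewise to vectors.

We use two pairs of error vectors, with parameters $R$ and $\theta$.
\begin{itemize}
\item In case (i), $\xi^1=\mathrm s_R(\zeta)/\sigma_R$ with $\sigma_R^2=\E\,\mathrm s_R(\zeta_1)^2$, and $\bar\xi^1=g$. In case (ii), $\xi^1=g$ and $\bar\xi^1=\upsilon$.
\item Draw independent Bernoulli$(\theta)$ labels $\delta_1,\dots,\delta_n$. Given $\delta$, the coordinate $\xi^2_i$ has law $P'$ if $\delta_i=1$ and law $P$ otherwise. All coordinates of $\bar\xi^2$ have law $P$.
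\end{itemize}
For every value of $\delta$ these vectors are $K$-regular, with $K=K(r,R)$. For $\iota\in\{1,2\}$ define
\begin{equation*}
\cG_\iota(A)=\sup_{f\in\cM(A)}\E\big[f(\xi^\iota)-f(\bar\xi^\iota)\,\big|\,\delta\big].
\end{equation*}
This is finite, nonnegative, increasing in $A$, translation invariant and positively homogeneous.

The first lemma finds a failure at one scale. It is essential that the error laws do not depend on the set $U$.

\begin{lemma}\label{lem:node}
For every $M\ge1$ there are $R,\theta,m_0$ and $c_0>0$, depending only on $M$ and $r$, with the following property. Let $m\ge m_0$ be an integer and let $U\subset\R^n$ satisfy
\begin{equation*}
|U|=\lceil e^m\rceil,\qquad D(U)\le\sqrt m,\qquad\|s-t\|_{r,m}\ge m/M\quad(s\ne t\in U).
\end{equation*}
Then $\PP(\cG_\iota(U)<c_0m)\le e^{-c_0m}$ for some $\iota\in\{1,2\}$.
\end{lemma}

\begin{proof}
We write $\mu\phi$ for the integral of $\phi$ under $\mu$.

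\emph{Step 1: a measure with stable marginals.} This step plays the role of the low-entropy decompositions used for mean-field models \citep{Eldan}. Define
\begin{equation*}
\Theta(y)=\big(y,e^{-|\cdot-y|}\big)\in\R\oplus L^2(\R),\qquad\Theta(t)=(\Theta(t_i))_{i\le n}.
\end{equation*}
Then $\|\Theta(s)-\Theta(t)\|^2\le2|s-t|^2\le2m$ on $U$. Let $z$ maximize
\begin{equation*}
Z(z)=\sum_{t\in U}\exp\big(-\|\Theta(t)-z\|^2/8\big).
\end{equation*}
A global maximizer exists in the convex hull of $\Theta(U)$. Let $\nu$ be the probability on $U$ proportional to these summands. Since $Z(z)\ge e^{3m/4}$, every atom of $\nu$ is at most $e^{-3m/4}$.

The inequality $Z(z+4v)\le Z(z)$ reads $\nu e^{\ip v{\Theta-z}}\le e^{2\|v\|^2}$. Hence $\nu\Theta=z$, and each $t_i$ has variance at most $4$ under $\nu$. For a probability $\mu$ on $U$, put $d_i=\|\mu\Theta(t_i)-\nu\Theta(t_i)\|$. The variational formula for relative entropy gives
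\begin{equation}\label{e:stable}
\sum_id_i^2\le8\,\KL(\mu\|\nu).
\end{equation}
If $\phi,\phi',\phi''$ decay exponentially, then $\phi=\frac12e^{-|\cdot|}*(\phi-\phi'')$, so
\begin{equation}\label{e:test}
|\mu\phi(t_i)-\nu\phi(t_i)|\le\|\phi-\phi''\|_{L^2}\,d_i .
\end{equation}
Translate $U$ so that $\nu$ has mean zero. This does not change the $d_i$. Now $|t|^2\le m$ on $U$, and $s_i:=\nu t_i^2\le4$.

For a large constant $B$ and $I\subset[n]$, put
\begin{equation*}
Q_I(t)=\sum_{i\in I}t_i^41_{\{|t_i|\le B\}},\qquad V=\{t\in U:Q_{[n]}(t)\le m/B\}.
\end{equation*}

\emph{Step 2: the case $|V|\ge e^{m/4}$.} Let $0<\sigma\le1/(4M)$, $t'=\mathrm s_\sigma(t)$ and $t''=t-t'$. We have $\|t''\|_{r,m}\le\sigma m$. So, for distinct $s,t\in V$,
\begin{equation}\label{e:spiky}
m^{1/r}\|s'-t'\|_{r^*}\ge\frac m{2M},\qquad\|t'\|_1\le\frac{Q_{[n]}(t)}{\sigma^3}+\frac{|t|^2}B\le\frac{2m}{B\sigma^3}.
\end{equation}

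In case (i), take $\sigma=1/(4M)$. Use Lemma \ref{lem:facts}(g), the bound $\|\zeta-\mathrm s_R(\zeta)\|_\infty\le R$, and Lemma \ref{lem:facts}(d):
\begin{equation*}
\sigma_R\,\E\max_V\ip t{\xi^1}\ge\E\max_V\ip{t'}{\mathrm s_R(\zeta)}\ge\frac m{LM}-\frac{2Rm}{B\sigma^3}.
\end{equation*}
Since $\sigma_R\to0$ as $R\to\infty$, we can choose $R$ so that $\E\max_V\ip t{\xi^1}\ge3m$ for all large $B$. As $w(V)\le2m$, we get $\cG_1(U)\ge m$.

In case (ii), $r=2$. The vectors $s'-t'$ and $s''-t''$ have coordinatewise matching signs. Hence
\begin{equation*}
|s''-t''|^2\le|s-t|^2-|s'-t'|^2\le\Big(1-\frac1{4M^2}\Big)|s-t|^2 .
\end{equation*}
Let $V''=\{t'':t\in V\}$. The Sudakov--Fernique and Sudakov inequalities give
\begin{equation*}
w(V)-w(V'')\ge\frac{w(V)}{8M^2}\ge\frac m{LM^3}.
\end{equation*}
The set $V''\cup(-V'')$ has $w\le Lm$ and $\Gamma_1\le L\sigma m$. By \eqref{e:mean} and \eqref{e:spiky},
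\begin{equation*}
\E\max_V\ip t\upsilon\le w(V'')+L\sqrt{\sigma\log(e/\sigma)}\,m+\frac{4m}{B\sigma^3}.
\end{equation*}
Choose $\sigma$ small. For all large $B$ we obtain $\cG_1(U)\ge m/(LM^3)$.

From now on $|V|<e^{m/4}$, so that $\nu(V)\le e^{-m/2}$. The inequality $\mu(V)\log(1/\nu(V))\le\KL(\mu\|\nu)+1$ gives, for every $\mu$,
\begin{equation}\label{e:Q}
\mu Q_{[n]}\ge\big(m-2\KL(\mu\|\nu)-2\big)/B .
\end{equation}
Below, $C$ may depend on $B$, while $L$ may not.

\emph{Step 3: tilts that make fourth cumulants positive.} Put $b=B^{-6}$ and $H=200B/b^2$. Let $J$ be a smooth even convex function with $J=0$ on $[-B,B]$ and $J(y)=|y|-2B$ for $|y|\ge3B$. Then $|y|-2B\le J(y)\le|y|$. Define
\begin{equation*}
\Lambda_{\mu,i}(y)=\log\mu\,e^{yt_i-HJ(t_i)}.
\end{equation*}
For $|y|\le H/2$, the exponent lies between $-\frac32H|t_i|$ and $2HB-\frac12H|t_i|$. Tilting by an exponent increases its mean. Therefore
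\begin{equation}\label{e:slope}
|\Lambda_{\mu,i}'(y)|\le4B+3\mu|t_i|\qquad(|y|\le H/2).
\end{equation}
For $\mu=\nu$ and $B\ge6$, the right side is at most $5B$.

Let $v_i=\Lambda_{\nu,i}''(0)$. Since $\nu t_i=0$ and $\nu(|t_i|\le B)\ge1/2$,
\begin{equation}\label{e:low}
v_i\le2s_i,\qquad|\Lambda_{\nu,i}'(0)|\le2s_i/B .
\end{equation}
Let $u_i(\mu)$ be the fourth central moment of $t_i$ under the probability proportional to $e^{-HJ(t_i)}\mu$. Thus $\Lambda^{(4)}_{\mu,i}(0)=u_i(\mu)-3\Lambda_{\mu,i}''(0)^2$.

If $v_i<b^2$, put $y_i=0$. Otherwise let $y_i$ maximize $\Lambda^{(4)}_{\nu,i}$ on $[0,60B/b^2]$. In the latter case, the nonnegative function $\Lambda_{\nu,i}''$ has integral at most $10B$ over $[0,H/2]$. So it is at most $v_i/2$ at some $y'\in(0,20B/v_i]$. Its second divided difference at $0,y',3y'$ is then at least $v_i/(12y'^2)$. Hence $\Lambda^{(4)}_{\nu,i}(y_i)\ge v_i^3/(2400B^2)$. We also have $\Lambda^{(4)}_{\nu,i}(y_i)\ge\Lambda^{(4)}_{\nu,i}(0)$. Averaging these two bounds with weights $1-b$ and $b$ gives
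\begin{equation}\label{e:common}
\Lambda^{(4)}_{\nu,i}(y_i)\ge bu_i(\nu)-3bv_i^2+\frac{v_i^3}{4800B^2}\ge bu_i(\nu)-LB^2b^2s_i .
\end{equation}

\emph{Step 4: passing from $\nu$ to an arbitrary $\mu$.} Put $S_i=s_i+\mu t_i^2$, so that $\sum_iS_i\le2m$. For $0\le j\le5$ and $|y|\le H/2$, the integrals $\mu\,t_i^je^{yt_i-HJ(t_i)}$ are bounded by $C$. By \eqref{e:test} they differ from those for $\nu$ by at most $Cd_i$. For $j=0$ the integral for $\nu$ is at least $1/C$.

So there is $d_*=d_*(B)\in(0,1)$ with the following property. If $d_i\le d_*$, the tilted moments and cumulants up to order five for $\mu$ and $\nu$ differ by at most $Cd_i$, and $|\Lambda^{(5)}_{\mu,i}|\le C\mu t_i^2$ on $[-H/2,H/2]$. For such $i$,
\begin{equation*}
\Lambda^{(4)}_{\mu,i}(y_i)\ge bu_i(\mu)-LB^2b^2s_i-C(d_i^2+d_i\sqrt{s_i}).
\end{equation*}
If $v_i\ge b^2$, this follows from \eqref{e:common} and $s_i\ge b^2/2$. If $v_i<b^2$, it follows from $\Lambda_{\mu,i}''(0)^2\le2v_i^2+Cd_i^2$. Moreover, by \eqref{e:low} and $s_i\le4$,
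\begin{equation*}
u_i(\mu)\ge\tfrac18\mu Q_{\{i\}}-\Lambda_{\mu,i}'(0)^4\ge\tfrac18\mu Q_{\{i\}}-LB^{-4}s_i-Cd_i^2 .
\end{equation*}

Choose $\tau=\tau(B)\le1/2$ so small that, for these $i$, the function $\Lambda^{(4)}_{\mu,i}$ varies by at most $b^2S_i$ on $[y_i-2\tau,y_i+2\tau]$. Let $\omega$ be a smooth even density supported in $[-\tau,\tau]$, and define
\begin{equation*}
\Xi_i(\mu,z)=\int\Lambda^{(4)}_{\mu,i}(y_i+z+y)\,\omega(y)\,dy,\qquad|z|\le\tau .
\end{equation*}
Using $Cd_i\sqrt{S_i}\le b^2S_i+C'd_i^2$ and $b=B^{-6}$, we obtain
\begin{equation}\label{e:one}
\Xi_i(\mu,z)\ge\frac b8\mu Q_{\{i\}}-\frac{Lb}{B^4}S_i-Cd_i^2 .
\end{equation}
This also holds when $d_i>d_*$, with a larger $C$. Indeed, three integrations by parts and \eqref{e:slope} give
\begin{equation*}
|\Xi_i(\mu,z)|\le C(1+\mu|t_i|)\le C(d_i^2+d_i\sqrt{S_i}),
\end{equation*}
and $\mu Q_{\{i\}}\le B^4\le Cd_i^2$.

Sum \eqref{e:one} and use \eqref{e:stable} and \eqref{e:Q}. We now fix $B$ large enough for Step 2 and for the following bound. For all $\mu$, all $I\subset[n]$ and all $|z_i|\le\tau$,
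\begin{equation}\label{e:sum}
\sum_{i\in I}\Xi_i(\mu,z_i)\ge\frac{bm}{16B}-\max_{t\in U}Q_{I^c}(t)-C\big(\KL(\mu\|\nu)+1\big).
\end{equation}

\emph{Step 5: comparing free energies.} Let the $Y_i-y_i$ have density $\omega$ and be independent of each other and of everything else. Put
\begin{equation*}
h_x(t)=\sum_i\big\{\theta x_it_i+\delta_i(Y_it_i-HJ(t_i))\big\},\qquad\Psi(x)=\log\nu e^{h_x}.
\end{equation*}
For $s\in[0,1]$, let the pairs $(\delta_i,x_i)$ be independent, where $x_i$ has law $(1-s)P+sP'$ if $\delta_i=1$ and law $P$ otherwise. Let $\mu$ be the random probability proportional to $e^{h_x}\nu$. Define $\mu^i$ in the same way with the $i$th summand of $h_x$ removed. Differentiating the product law and integrating by parts four times, we get
\begin{align*}
\frac d{ds}\E\Psi(x)&=\theta\sum_i\E\int\Lambda_{\mu^i,i}(Y_i+\theta z)\,\Omega^{(4)}(z)\,dz\\
&=\theta^5\int\sum_i\E\,\Xi_i(\mu^i,\theta z)\,\Omega(z)\,dz .
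\end{align*}
Let $I=\{i:\delta_i=0,\ |x_i|\le\theta^{-1/2}\}$. The event $\{i\in I\}$ is independent of $\mu^i$. Its probability $p_\theta$ does not depend on $i$ or $s$, and tends to one as $\theta\to0$. On this event, $\Lambda_{\mu,i}(y)-\Lambda_{\mu^i,i}(y+\theta x_i)$ is constant in $y$. So, if $2\sqrt\theta\le\tau$,
\begin{equation}\label{e:deriv}
\frac d{ds}\E\Psi(x)=\frac{\theta^5}{p_\theta}\int\E\sum_{i\in I}\Xi_i(\mu,\theta z-\theta x_i)\,\Omega(z)\,dz .
\end{equation}

We claim that $\E\max_UQ_{I^c}$ and $\E\,\KL(\mu\|\nu)$ are $o(1)m$ as $\theta\to0$, uniformly in $U$, $m$ and $s$. We use two elementary facts. First, a variable bounded by $C$ and nonzero with probability at most $p_0\le1/2$ has, after centering, sub-Gaussian norm at most $LC/\sqrt{\log(1/p_0)}$. Second, for independent centered coordinates of sub-Gaussian norm at most $a$, the maximum of $|U|$ linear forms of Euclidean norm at most $C\sqrt m$ has mean at most $LCam$.

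The vector $(Q_{\{i\}}(t))_i$ has sum at most $B^2m$ and Euclidean norm at most $B^3\sqrt m$. This gives the first claim. For the second, Jensen's inequality gives $\KL(\mu\|\nu)\le\max_Uh_x-\nu h_x$. Since $J\ge0$ and $\nu$ has mean zero,
\begin{equation*}
\E\,\KL(\mu\|\nu)\le\E\max_{t\in U}\sum_i(\theta x_i+\delta_iY_i)t_i+\theta H\sum_i\nu J(t_i).
\end{equation*}
We have $\sum_iJ(t_i)\le m/B$. At most $2m/b^2$ of the $y_i$ are nonzero, so the mean $\theta\sum_iy_it_i$ of each linear form is at most $C\theta m$. The two facts bound the centered parts. This proves the claim.

Fix $\theta$ small. By \eqref{e:sum} and \eqref{e:deriv}, for all large $m$,
\begin{equation*}
\E\Psi(\xi^2)-\E\Psi(\bar\xi^2)\ge c_1m,\qquad c_1=\frac{\theta^5b}{32B}\int\Omega .
\end{equation*}

\emph{Step 6: fixing the labels.} Write $\xi_i^2=\delta_i\xi_i'+(1-\delta_i)\bar\xi_i^2$ with $\xi_i'\sim P'$. Then $\E[\Psi(\xi^2)|\delta]$ and $\E[\Psi(\bar\xi^2)|\delta]$ extend to convex functions of $\delta\in[0,1]^n$. By the Cauchy--Schwarz inequality, their $i$th partial derivatives are at most $C(\E[\mu t_i^2|\delta])^{1/2}$ in absolute value, where $\mu$ is the corresponding tilted measure. So both functions are $C\sqrt m$-Lipschitz. By Lemma \ref{lem:facts}(f), their difference is at least $c_1m/2$ outside an event of probability $Le^{-c_1^2m/C}$.

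Finally, if the $G_t$ are independent centered standard Gumbel variables, then
\begin{equation*}
\Psi(x)=\E_G\max_{t\in U}\{G_t+\log\nu(t)+h_x(t)\}.
\end{equation*}
So, given $\delta$, the function $\E_Y\Psi/\theta$ is a mixture of functions in $\cM(U)$. The difference above is therefore at most $\theta\,\cG_2(U)$. The lemma follows with $c_0$ small and $m_0$ large.
\end{proof}

The next lemma shows that errors at separated scales add. Put
\begin{equation*}
\Sigma_k(A)=\Delta_k(A)+2^{k/2}D(A).
\end{equation*}

\begin{lemma}\label{lem:add}
Let $m=2^k$ and $|U|=\lceil e^m\rceil$. For each $s\in U$ let $H_s$ be a finite set containing $s$. For every $\delta$ and $\iota$, with $C_1=C_1(r,K)$,
\begin{equation*}
\cG_\iota\Big(\bigcup_sH_s\Big)\ge\cG_\iota(U)+\min_s\cG_\iota(H_s)-C_1\max_s\Sigma_k(H_s).
\end{equation*}
\end{lemma}

\begin{proof}
Fix $\delta$ and omit $\iota$. Take nearly optimal functions $f_0(x)=\max_{s\in U'}\{a_s+\ip sx\}$ for $\cG(U)$ and $f_s\in\cM(H_s-s)$ for $\cG(H_s-s)$. Add constants so that $\E f_s(\bar\xi)=0$. The function
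\begin{equation*}
f(x)=\max_{s\in U'}\{a_s+\ip sx+f_s(x)\}
\end{equation*}
belongs to $\cM(\bigcup_sH_s)$. Splitting off the $m$ largest coordinates of a vector $u$ shows that $m^{1/r}\|u\|_{r^*}\le\|u\|_{r,m}+\sqrt m|u|$. So Lemma \ref{lem:facts}(e) and a union bound give
\begin{equation*}
\E\max_s|f_s(\xi)-\E f_s(\xi)|\le E:=LK\max_s\Sigma_k(H_s),
\end{equation*}
and likewise for $\bar\xi$. Therefore $\E f(\xi)\ge\E f_0(\xi)+\min_s\E f_s(\xi)-E$ and $\E f(\bar\xi)\le\E f_0(\bar\xi)+E$. Subtract.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
We bound $\Gamma_r$ by a small multiple of itself plus the approximation error. The absorption idea is taken from the contraction principle of \citet{vH}.

Let $M=L_0(1+1/\varepsilon)$ with $L_0$ large, and take the constants of Lemma \ref{lem:node}. Put $\gamma=c_0/(2C_1)$. Choose an integer $h$ with $2^{-h/2}\le\gamma$ and $c_02^h\ge3+c_0$. Let $p_k=2\exp(-c_02^k)$. Let $k_0$ be any integer so large that $2^{k_0}\ge m_0$, $p_{k_0}<1$ and $N_{k_0}\ge\log_2M+2$.

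Take the sequence $(\cA_k)$ in \eqref{e:joint}. For $k\ge k_0$ define
\begin{equation*}
F_k^\iota(A)=\max\{y:\PP(\cG_\iota(A)<y)\le p_k\},\qquad\phi_k(t)=\sum_{\iota=1}^2F_k^\iota(A_k(t)).
\end{equation*}
The numbers $F_k^\iota(A)$ are nonnegative, increasing in $A$ and decreasing in $k$. So $\phi_k(t)$ decreases in $k$. Set
\begin{equation*}
\psi_k(t)=\frac1M\max\Big\{\Sigma_k(A_k(t)),\ \frac{\Sigma_k(A_{k+h}(t))}\gamma,\ \frac{4(\phi_k(t)-\phi_{k+h}(t))}{c_0}\Big\}.
\end{equation*}

\emph{A packing bound.} Let $m=2^k$, $A\in\cA_k$ and $y>0$. We claim that $\{t\in A:\psi_k(t)\le y\}$ contains no set $U$ of $\lceil e^m\rceil$ points at mutual $\|\cdot\|_{r,m}$-distance at least $y$.

Suppose that it does. Then $mU/(My)$ satisfies the hypotheses of Lemma \ref{lem:node}. For some $\iota$ we get $\cG_\iota(U)\ge c_0My$ outside an event of probability $e^{-c_0m}$. Let $H_s=A_{k+h}(s)$. The inequalities $\cG_\iota(H_s)\ge F^\iota_{k+h}(H_s)$, $s\in U$, all hold outside an event of probability $\lceil e^m\rceil p_{k+h}\le e^{-c_0m}$. Also $C_1\Sigma_k(H_s)\le c_0My/2$. Lemma \ref{lem:add} gives
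\begin{equation*}
F_k^\iota(A)\ge c_0My/2+\min_{s\in U}F^\iota_{k+h}(H_s).
\end{equation*}
Let $s$ attain the minimum. By monotonicity of the other functional, $\phi_k(s)-\phi_{k+h}(s)\ge c_0My/2$. This contradicts $\psi_k(s)\le y$ and proves the claim.

\emph{New partitions.} Consider a cell $A\in\cA_k$ with more than one point. The points with $\psi_k>\Sigma_k(A)$ form one piece. The others have $\Sigma_k(A)/M\le\psi_k\le\Sigma_k(A)$, so they fall into at most $\log_2M+1$ classes $\{y/2<\psi_k\le y\}$. By the claim, each class splits into at most $N_{k+1}$ pieces of diameter at most $2y$. We obtain a partition of $T$ into at most $N_k^2N_{k+1}=N_{k+2}$ pieces, and the piece containing $t$ has $\Delta_k\le4\psi_k(t)$.

At level $k+3$, use the common refinement of these partitions for $k_0,\dots,k$. At levels below $k_0+3$, use $\{T\}$. This sequence is admissible, and \eqref{e:norm} gives
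\begin{equation*}
\Gamma_r(T)\le2^{k_0+4}\eta'w+32\max_t\sum_{k\ge k_0}\psi_k(t).
\end{equation*}
We have $\Sigma_k\le2^{-h/2}\Sigma_{k+h}\le\gamma\Sigma_{k+h}$. By \eqref{e:joint} and telescoping,
\begin{equation*}
\sum_{k\ge k_0}\psi_k(t)\le\frac{L(\Gamma_r(T)+w)}M+\frac{4h}{c_0M}\,\phi_{k_0}(t).
\end{equation*}
Since $w\le\Gamma_r(T)/\varepsilon$, the first term is at most $\Gamma_r(T)/64$ when $L_0$ is large.

Given $\eta$, choose $k_0$ so large that \eqref{e:joint} forces $D(A)\le\eta w$ for all $A\in\cA_{k_0}$. Put $\eta'=2^{-k_0-6}\varepsilon$. Then
\begin{equation*}
\max_t\phi_{k_0}(t)\ge4c_*w,\qquad c_*=\frac{c_0M\varepsilon}{2048\,h},
\end{equation*}
and $c_*$ does not depend on $\eta$. So $F^\iota_{k_0}(A)\ge2c_*w$ for some $\iota$ and some $A\in\cA_{k_0}$. Since $p_{k_0}<1$, some value of $\delta$ has $\cG_\iota(A)\ge2c_*w$. This gives the required $f$, $\xi$ and $\bar\xi$.
\end{proof}

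\begin{proof}[Proof of Corollary \ref{cor:nec}]
Pass to a subsequence on which $\kappa_r\ge\varepsilon>0$. Along a further subsequence, one of two cases occurs.

\emph{Case 1: some column has $\|X_j\|_\infty\ge aw$, with $a>0$ fixed.} Let the errors equal $\pm K$ with probability $1/(2K^2)$ each, and zero otherwise. By symmetry, $\PP(|\ip{X_j}\epsilon|\ge aKw)\ge1/(2K^2)$. Take $\alpha=1/(4K^2)$, $\ell_j=1$, and all other loadings equal to $2/\alpha$. Then $q_{1-\alpha}(\epsilon)\ge aKw$. On the other hand, $q_{1-\alpha}(g)\le Lw\sqrt{\log K}$, by the Gaussian tail bound for column $j$ and Markov's inequality for the rest. For large $K$ we have $\lambda^*/\widehat\lambda\ge2$. This proves both assertions in this case.

\emph{Case 2: $\max_j\|X_j\|_\infty=o(w)$.} Theorem \ref{thm:nec} gives $\xi,\bar\xi$ and $f(x)=\max_{t\in A}\{a_t+\ip tx\}$ with $D(A)=o(w)$. Normalize $\E f(\bar\xi)=0$. Then all $a_t\le0$ and $\E f(\xi)\ge c_*w$.

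Fix $t_0\in A$, and pass to a subsequence on which $|t_0|/w\to\sigma_0$. By Lyapunov's theorem, $\ip{t_0}\xi/w$ and $\ip{t_0}{\bar\xi}/w$ converge in law to $N(0,\sigma_0^2)$. Put $\tilde f(x)=\max\{f(x),f(-x)\}$. Apply Lemma \ref{lem:facts}(e) to $f-\ip{t_0}\cdot$ and use symmetry. This gives
\begin{equation*}
\tilde f(\xi)=|\ip{t_0}\xi|+\E f(\xi)+o_P(w),\qquad\tilde f(\bar\xi)=|\ip{t_0}{\bar\xi}|+o_P(w).
\end{equation*}
Fix any $\alpha\in(0,1)$ and let $u=\sigma_0\Phi^{-1}(1-\alpha/2)+c_*/3$. Then
\begin{equation*}
\limsup\PP\big(\tilde f(\xi)\le(u+c_*/3)w\big)<1-\alpha<\lim\PP\big(\tilde f(\bar\xi)\le uw\big).
\end{equation*}
For a constant $B\ge u$, define loadings $\ell_j\in[1,B/u]$ by
\begin{equation*}
uw\,\ell_j=\min\big(\{Bw\}\cup\{uw-a_t:t\in A,\ t=\pm X_j\}\big).
\end{equation*}
Since $\bar\xi$ is $g$ or $\upsilon$, we have $\E\max_j|\ip{X_j}{\bar\xi}|\le Lw$. For large fixed $B$, Markov's inequality gives $q_{1-\alpha}(\bar\xi)\le uw$ eventually.

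If $\max_j|\ip{X_j}\xi|/\ell_j\le(1+c_*/(3B))uw$, then $\tilde f(\xi)\le(u+c_*/3)w$. So eventually
\begin{equation*}
q_{1-\alpha}(\xi)\ge\Big(1+\frac{c_*}{3B}\Big)uw\ge\Big(1+\frac{c_*}{3B}\Big)q_{1-\alpha}(\bar\xi).
\end{equation*}
With Theorem \ref{thm:nec}(i), this contradicts validity for $\cE_r$. With Theorem \ref{thm:nec}(ii), it contradicts consistency for $\cE_\infty$, under which both quantiles would be equivalent to $q_{1-\alpha}(g)$.
\end{proof}

\end{document}
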